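# THE PRICE OF COMBINING MODEL SELECTION METHODS UNDER ABSOLUTE LOSS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wei and Yang (2012) showed that $K$ bounded regression estimators can be combined under absolute loss at a price of order $\sqrt{\log K/n}$ when the errors have an exponential moment. We give a combining method with no tuning parameter whose price, for candidates within a bounded distance of the regression function, is bounded by an explicit function of the unknown error distribution. The bound needs no moments of the errors and holds with exponential tails. For every error distribution with median zero, it is minimax optimal in expectation, up to universal constants, over a shrinking neighborhood of that distribution. If the errors are independent of the predictors and have a density bounded below near the median, the optimal price is set by the heavier side of their distribution, while convex combinations with constant weights pay for the lighter side. For exponential errors the two prices have orders $\log K/n$ and $\sqrt{\log K/n}$.

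*Key words and phrases:* Absolute loss, adaptation, combining model selection methods, minimax rate, oracle inequality, skewed errors.

## 1. Introduction

When several model selection methods are available, their predictions can be combined with the aim of doing nearly as well as the best one. The extra risk is the price of combining. Under quadratic loss and standard conditions, it has order $\log K/n$ for $K$ candidates and $n$ observations (Yang (2001); Tsybakov (2003)). To resist outliers, Wei and Yang (2012) used absolute loss and proposed the $l_1$-ARM. Their Theorem 1 gives a price of order $\sqrt{\log K/n}$, plus a term for screening. It assumes bounded candidates, errors with an exponential moment, and a suitably tuned parameter. Audibert (2009) also obtained the square-root order, without a tail condition on the errors, and showed that it is optimal in the worst case.

Faster rates have come from curvature. For strongly convex losses, the order $\log K/n$ is attained by the star algorithm (Audibert (2007)), $Q$-aggregation (Lecué and Rigollet (2014)), Bernstein online aggregation (Wintenberger (2017)), and midpoint estimators (Kanade, Rebeschini, and Vaškevičius (2022)). Exponential weights attain it in expectation (Høgsgaard, Rebeschini, and Wegel (2026)), and Vijaykumar (2021) treats uniformly convex losses. Absolute loss has no such curvature, but its risk may. In the work closest to ours, Gaillard and Wintenberger (2018) require only a strongly convex risk, and Berrisch and Ziel (2023) deduce nearly the fast rate for quantile loss when the conditional density is bounded below. These procedures all return convex combinations with *constant weights*, meaning weights that depend on the data but not on the point of prediction.

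What, then, is the price for a given error distribution, and can it be attained without knowing that distribution? We answer both questions for candidates that lie within a distance $A$ of the regression function.

1. One method, with no tuning parameter and no knowledge of $A$, pays at most a constant times $\psi(\log K/n)$. Here $\psi$ is an explicit function of $A$ and the error distribution, and $\psi(L)\le 2A\sqrt L$. The bound allows screening, heteroscedasticity, and errors without a mean.
2. For every family of error distributions that has a member with median zero, this is the minimax price over a neighborhood of radius $\sqrt{\log K/n}$, provided that $\log K\le n$.
3. Suppose the errors are independent of the predictors and have a density bounded below near their median, zero. Then no neighborhood is needed, and we also find the minimax price among rules with constant weights. A density bounded below on just one of $[-A,0]$ and $[0,A]$ gives our method the order $\log K/n$. An interval of probability zero on the other side forces the order $\sqrt{\log K/n}$ on every rule with constant weights, including the $l_1$-ARM and the procedures of the preceding paragraph.

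Section 2 describes the method, and Section 3 evaluates the prices for several error distributions. Section 4 states the theorems, Section 5 concludes, and the Appendix contains the proofs.

## 2. The Proposed Method

Let $(\mathbf x_i,Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf x,Y)$, where $Y=f(\mathbf x)+\varepsilon$. The function $f$ may be the conditional mean, the conditional median, or any other measurable centering. Write $\Gamma$ for the list of $K$ model selection methods.

### 2.1. The ordered pair algorithm

Let $\Theta$ consist of all monotone functions $\theta:[0,\infty)\to[0,1]$, whether nondecreasing or nonincreasing. Two predictions $a$ and $b$ are merged into
$$T_\theta(a,b)=\min(a,b)+|a-b|\,\theta(|a-b|).$$
The larger prediction thus receives a weight that depends on the size of the disagreement. We apply $T_\theta$ to functions pointwise.

Step 1. Divide the sample into halves $Z^{(1)}$ and $Z^{(2)}$, the second of size $n_2$. From $Z^{(1)}$ obtain estimates $\hat f_j$, $j\in\Gamma$, and a nonempty screened list $\Gamma_s\subset\Gamma$ of size $K_s$. The choice $\Gamma_s=\Gamma$ is allowed.

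Step 2. Put $D(g)=\sum_{Z^{(2)}}|Y_i-g(\mathbf x_i)|$, and let $\hat j$ minimize $D(\hat f_j)$ over $\Gamma_s$.

Step 3. Let $(\hat k,\hat\theta)\in\Gamma_s\times\Theta$ minimize
$$D\big(T_\theta(\hat f_{\hat j},\hat f_k)\big)+\tfrac12D(\hat f_k).$$

Step 4. Return $\tilde f=T_{\hat\theta}(\hat f_{\hat j},\hat f_{\hat k})$.

**Remarks.**

1. For each $k$ and each direction of monotonicity, Step 3 is a linear program in the values of $\theta$ at the observed disagreements. Any monotone extension of these values may be used. Ties are broken in any measurable way.
2. Pairing the empirical minimizer with a second candidate goes back to Audibert (2007). The term $D(\hat f_k)/2$ is in the spirit of greedy $Q$-aggregation (Dai, Rigollet, and Zhang (2012)). Attaching weights to ordered values is the idea of ordered weighted averaging (Yager (1988)).

### 2.2. The gain from merging

For a distribution function $F$, write $H=F-1/2$. If $a\le b$ and $z=T_\theta(a,b)$, the gain over choosing $a$ or $b$ at random is
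$$G_F(a,b;\theta)=\int\Big(\frac{|y-a|+|y-b|}{2}-|y-z|\Big)dF(y)=\int_z^bH(u)\,du-\int_a^zH(u)\,du.\tag{2.1}$$
This gain has to compensate for the uncertainty about which candidate is better. The midpoint gains nothing if $F$ has no mass between $a$ and $b$. If all such intervals lie below the median, however, a small upward shift gains on them, and the curvature of the risk above the median can absorb its cost. Step 3 learns the direction and size of the shift.

## 3. Representative Examples

Suppose that $\varepsilon$ is independent of $\mathbf x$ and has a continuous distribution function $F$ with $F(0)=1/2$. For $0<d\le A$, the smallest probabilities of an interval of length $d$ on the two sides are
$$m_+(d)=\min_{0\le u\le A-d}\{F(u+d)-F(u)\},\qquad m_-(d)=\min_{-A\le u\le-d}\{F(u+d)-F(u)\}.$$
The heavier side is described by $m_{\rm hv}=\max(m_+,m_-)$ and the lighter side by $m_{\rm lt}=\min(m_+,m_-)$. Put
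$$\psi_{\rm hv}(L)=\sup_{0<d\le A}\frac{dL}{m_{\rm hv}(d)+\sqrt L},\qquad \psi_{\rm lt}(L)=\sup_{0<d\le A}\frac{dL}{m_{\rm lt}(d)+\sqrt L}.$$
Let $L=\log K/n\le1$. If the density is bounded below near zero, Theorem 3 shows that $\psi_{\rm hv}(L)$ is the order of the minimax price, and $\psi_{\rm lt}(L)$ is its order among rules with constant weights. Table 1 evaluates both.

Table 1. Orders of the minimax price for $A\ge2$ and $L$ sufficiently small given $A$. Constants may depend on $\nu$, but not on $A$.

| Error distribution (median zero) | All rules (attained by our method) | Constant weights |
|---|---|---|
| Standard normal | $e^{A^2/2}L$ | $e^{A^2/2}L$ |
| Student $t_\nu$ | $A^{\nu+1}L$ | $A^{\nu+1}L$ |
| 90% normal, 10% Cauchy | $A^2L$ | $A^2L$ |
| Uniform on $[-1,1]$ | $A\sqrt L$ | $A\sqrt L$ |
| Shifted standard exponential | $e^AL$ | $A\sqrt L$ |
| Shifted Pareto, index $\nu\ge1$ | $A^{\nu+1}L$ | $A\sqrt L$ |

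**Symmetric errors.** In the first three rows $m_\pm(d)=F(A)-F(A-d)\ge dF'(A)$, so both prices are at most of order $L/F'(A)$. Matching lower bounds follow by taking $d=1/A$ in the normal case and $d=A/2$ in the other two. Heavy tails therefore make combining cheaper. For uniform errors, $m_\pm(A/2)=0$.

**One-sided errors.** In the last two rows $m_-(d)=0$ for $d\le A/2$, which gives the last column. On the other side $m_+(d)=F(A)-F(A-d)\ge dF'(A)$. The resulting bound $L/F'(A)$ is matched at $d=1$ in the exponential case and at $d=A/2$ in the Pareto case.

**Intermediate rates.** Let the density be continuous and positive on $[-A,A]$, except at one interior point $y_\pm$ on each side of zero, near which it has order $|y-y_\pm|^\alpha$ with $\alpha>0$. Then $m_\pm(d)$ has order $d^{\alpha+1}$, and both prices have order $L^{(\alpha+2)/(2\alpha+2)}$. Every exponent between $1/2$ and $1$ occurs.

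## 4. Theory

Define $R(g)=E(|Y-g(\mathbf x)|-|\varepsilon|)$, where the expectation is over a new observation and is taken first given $\mathbf x$. When $E|\varepsilon|<\infty$, this is the absolute prediction risk less a constant. Let $F_{\mathbf x}$ be the conditional distribution function of $\varepsilon$.

Fix $A>0$ and a nonempty family $\mathcal M$ of distribution functions. Neither is used by the algorithm. For $0<d\le2A$, let
$$m(d)=\inf_\Phi\max\{1/2-\Phi(0),\ \Phi(d)-1/2\},\tag{4.1}$$
where $\Phi$ ranges over the finite mixtures of the functions $y\mapsto F(u+y)$ with $F\in\mathcal M$ and $-A\le u\le A-d$. Thus $m(d)$ is small when some location mixture of the errors has an approximate median interval of length $d$. The function $m$ is nondecreasing, with values in $[0,1/2]$. Put $\psi(0)=0$ and
$$\psi(L)=\sup_{0<d\le2A}\frac{dL}{m(d)+\sqrt L},\qquad L>0.\tag{4.2}$$
Then $\psi(L)$ is nondecreasing, $\psi(L)/L$ is nonincreasing, and $\psi(L)\le2A\sqrt L$. Also, $\psi(L)\ge AL$ for $L\le1$.

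*Condition 1:* $|\hat f_j(\mathbf x)-f(\mathbf x)|\le A$ for all $j\in\Gamma$ and all $\mathbf x$.

*Condition 2:* There are a number $\omega\ge0$ and a measurable function $w$ with $Ew^2(\mathbf x)\le\omega^2$ such that, for each $\mathbf x$, some $F\in\mathcal M$ satisfies $\sup_y|F_{\mathbf x}(y)-F(y)|\le w(\mathbf x)$.

*Condition 3:* The error is independent of $\mathbf x$. Its distribution function $F$ satisfies $F(0)=1/2$ and has a density that is at least $p>0$ on $[-r,r]$, where $0<r\le A$. We write $\beta=pr$, so that $\beta\le1/2$.

Condition 2 holds with $\omega=0$ whenever $\mathcal M$ contains every $F_{\mathbf x}$, so it excludes no error distribution. Let $j_*$ minimize $ER(\hat f_j)$ over $\Gamma$. Under Condition 1, let $A_0\le2A$ be a constant that bounds all the differences $|\hat f_j-\hat f_k|$.

**Theorem 1.** *Assume Condition 2, and put $L_t=(\log K_s+t)/n_2+\omega^2$. The following hold with a universal constant $C$.*

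1. *Under Condition 1, for every $t>0$, with conditional probability at least $1-e^{-t}$ given $Z^{(1)}$,*
$$R(\tilde f)\le\min_{j\in\Gamma_s}R(\hat f_j)+C\psi(L_t).$$
2. *Under Condition 1,*
$$ER(\tilde f)\le A_0P(j_*\notin\Gamma_s)+ER(\hat f_{j_*})+CE\psi(L_0).$$
3. *Without Condition 1, Part 1 holds with $\psi(L_t)+AL_t+\tau$ in place of $\psi(L_t)$, provided that*
$$\tau=A\max_{j\in\Gamma_s}E\Big(e^{|\hat f_j(\mathbf x)-f(\mathbf x)|/A}\,1\{|\hat f_j(\mathbf x)-f(\mathbf x)|>A\}\ \Big|\ Z^{(1)}\Big)<\infty.$$

For optimality, take the candidates to be fixed functions $f_1,\dots,f_K$ on $[0,1]$, and use all $n$ observations for combining. The minimax price is
$$\mathcal R=\sup_{f_1,\dots,f_K}\ \inf_{\hat f}\ \sup\ \Big\{ER(\hat f)-\min_jR(f_j)\Big\}.$$
The inner supremum is over the distribution of $\mathbf x$, the functions $f$ satisfying Condition 1, and the error distributions specified below. The rule $\hat f$ may use the candidates, $A$, and $\mathcal M$, and may take any real values. Define $\mathcal R_{\rm cw}$ in the same way, with $\hat f$ restricted to convex combinations with constant weights.

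**Theorem 2.** *Let $K\ge2$ and $L=\log K/n\le1$, and suppose that some member of $\mathcal M$ has median zero. If the errors range over those satisfying Condition 2 with $\omega^2=L$, then*
$$c\,\psi(L)\le\mathcal R\le C\psi(L)$$
*for universal constants $c,C>0$. The ordered pair algorithm attains the upper bound.*

**Theorem 3.** *Let $K\ge2$ and $L=\log K/n\le1$. Let the errors satisfy Condition 3 with a given $F$, and take $\mathcal M=\{F\}$. There are constants $c_\beta,C_\beta>0$, depending only on $\beta$, for which the following hold.*

1. *$c_\beta\psi_{\rm hv}(L)\le\mathcal R\le C_\beta\psi_{\rm hv}(L)$. The ordered pair algorithm attains the upper bound.*
2. *$c_\beta\psi_{\rm lt}(L)\le\mathcal R_{\rm cw}\le C_\beta\psi_{\rm lt}(L)$. The algorithm with $\theta$ fixed at $1/2$ attains the upper bound.*

**Remarks.**

1. Condition 1 of Wei and Yang (2012) implies ours with $A_0=A$. Take $\mathcal M$ to contain all distributions, so that $\psi(L)=2A\sqrt L$. Part 2 of Theorem 1 then gives the stronger of their two bounds, up to the value of the constant, without their Conditions 2–4. Smaller families give the faster rates for the same estimator.
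2. The neighborhood in Theorem 2 shrinks with $n$, as is customary in robust asymptotics (Rieder (1994)). It cannot be dropped in general. If $F$ puts mass $1/2$ at each of $\pm2A$, then $m\equiv0$, yet all candidates have the same risk when the errors follow $F$ exactly.
3. Part 3 of Theorem 1 covers unbounded candidates. Suppose that, given $Z^{(1)}$, each $\hat f_j(\mathbf x)-f(\mathbf x)$ is centered normal with variance at most 1, as for sufficiently accurate linear fits with Gaussian predictors. Let the errors be independent of $\mathbf x$ and follow the normal–Cauchy mixture of Table 1. Wei and Yang (2012) simulated this mixture, but their theorem does not cover it. With $A=2\sqrt{\log n}$ we have $\tau=O(A/n)$ and $m(d)\ge dF'(A)/2$. The price is then $O((\log n)(\log K_s+t)/n)$.
4. Several tools in the proofs have precedents. Cancelling a fluctuation by a negative term follows Liang, Rakhlin, and Sridharan (2015) and Kanade, Rebeschini, and Vaškevičius (2022). Minimax arguments over convex sets of distributions are used for fast rates by van Erven et al. (2015). The lower bounds use Assouad's method, as in Audibert (2009), and imitate noise by a rapidly varying $f$, as in Ben-David and Urner (2014).
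5. The step that makes adaptation possible is Lemma 1. It shows that one monotone $\theta$ works at all scales of disagreement. The class $\Theta$ is small enough that learning $\theta$ costs only a constant factor, even when $K=2$.

## 5. Concluding Remarks

Under absolute loss, the price of combining depends on how the errors spread their mass over the whole range of the candidates' deviations from $f$. A positive density at the median does not suffice for a fast rate, and moments of the errors are not needed for one. For one-sided errors, weights that depend on the order of the predictions can reduce the price by a factor of order $\sqrt{n/\log K}$.

The lower bounds concern expected risk under Condition 1, and we do not claim that Part 3 of Theorem 1 is sharp. The constants have not been optimized, and the numerical behavior of the method remains to be studied.

## 6. Appendix: Proofs

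### 6.1. Proof of Theorem 1

**Lemma 1.** *Let $\kappa,s>0$ satisfy $m(d)\ge d/\kappa-s$ for $0<d\le2A$. Then there is $\theta_0\in\Theta$ such that, for all $F\in\mathcal M$ and $-A\le a\le b\le A$,*
$$G_F(a,b;\theta_0)\ge\frac{(b-a)^2}{128\kappa}-\frac{\kappa s^2}{8}.\tag{6.1}$$

*Proof.* Put $\delta=2\kappa s$. If $b-a\le2\delta$, the right side of (6.1) is nonpositive, while the midpoint has nonnegative gain. Hence $\theta_0\equiv1/2$ works when $\delta\ge A$, and we assume $\delta<A$.

For integers $k\ge1$ with $k\delta\le2A$, we have $m(k\delta)\ge ks$. In particular,
$$\max\{-H(u),H(u+k\delta)\}\ge ks,\qquad -A\le u\le A-k\delta.\tag{6.2}$$
Consider the points $(-H(u),H(u+\delta))$ with $F\in\mathcal M$ and $-A\le u\le A-\delta$. By (4.1), their convex hull misses the open quadrant $(-\infty,s)^2$. A separating line gives $\alpha\in[0,1]$ such that
$$\alpha H(u+\delta)-(1-\alpha)H(u)\ge s\tag{6.3}$$
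for all such $F$ and $u$.

The rest of the proof uses only (6.2), (6.3), and the monotonicity of $H$. Replacing $H(u)$ by $-H(-u)$ preserves these, with $1-\alpha$ in place of $\alpha$, and exchanges $\theta$ with $1-\theta$ in (2.1). We may therefore assume $\alpha\ge1/2$. With $\lambda=(1-\alpha)/\alpha\in[0,1]$, we get $H(u+\delta)\ge\lambda H(u)+s$. Writing $x=H(u)$ and $y=H(u+k\delta)$ and iterating,
$$y-\lambda^kx\ge s(1+\lambda+\cdots+\lambda^{k-1})\ge ks\lambda^k.\tag{6.4}$$

Let $\gamma_k=\min(1-\lambda^k,1/2)$ and $\gamma_0=0$. We claim that
$$y-x+\gamma_kx\ge ks/4.\tag{6.5}$$
If $\lambda^k\ge1/2$, this follows from (6.4). Otherwise the left side is $y-x/2$, and there are three cases.

- If $x\ge0$, then $y\ge ks$ by (6.2), and $y-x/2\ge y/2$.
- If $x<0$ and $\lambda^k\ge1/4$, then $y-x/2\ge y-\lambda^kx\ge ks/4$.
- If $x<0$ and $\lambda^k<1/4$, then (6.4) gives $y\ge x/4$. Hence $y-x/2\ge\max(-x/4,y)$, which is at least $ks/4$ by (6.2).

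Define $\theta_0(d)=1/2-\gamma_{k(d)}/8$ with $k(d)=\lfloor d/(2\delta)\rfloor$. This function is nonincreasing and equals $1/2$ for $d<2\delta$. Now let $d=b-a\ge2\delta$ and $k=k(d)$, so that $d/4\le k\delta\le d/2$. Put $c=(a+b)/2$, $x=H(c-k\delta/2)$, and $y=H(c+k\delta/2)$. The merged prediction is $z=c-\gamma_kd/8$, which lies in $[c-k\delta/2,c]$. By (2.1) and (6.5),
$$G_F(a,b;\theta_0)=\int_0^{d/2}\{H(c+v)-H(c-v)\}\,dv+2\int_z^cH\ \ge\ \frac d4(y-x+\gamma_kx)\ \ge\ \frac{dks}{16}.$$
Since $ks=k\delta/(2\kappa)\ge d/(8\kappa)$, (6.1) follows. ∎

From now on we condition on $Z^{(1)}$. Let $\hat R(g)$ be the average of $|Y_i-g(\mathbf x_i)|-|\varepsilon_i|$ over $Z^{(2)}$. For $j,k\in\Gamma_s$, put $d_{jk}=|\hat f_j-\hat f_k|$ and
$$S_{jk}=\sup_g\big|(R-\hat R)(g)-(R-\hat R)(\min(\hat f_j,\hat f_k))\big|,$$
where $g$ ranges over $\hat f_j$, $\hat f_k$, and all $T_\theta(\hat f_j,\hat f_k)$ with $\theta\in\Theta$.

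**Lemma 2.** *If $\tau<\infty$, then for every $\eta>0$,*
$$Ee^{\eta n_2S_{jk}}\le12\{E\cosh(2\eta d_{jk}(\mathbf x))\}^{n_2}.$$

*Proof.* Write $a=\min(\hat f_j,\hat f_k)(\mathbf x)$ and $d=d_{jk}(\mathbf x)$. Then
$$|Y-a-d\theta(d)|-|Y-a|=\int_0^1\xi^v\,1\{\theta(d)>v\}\,dv,\qquad \xi^v=d\,{\rm sgn}(a+vd-Y).$$
Since $\theta$ is monotone, $\theta(d)>v$ means that $d$ lies in a half-line $I$. Thus $n_2$ times the supremum over $\theta$ in $S_{jk}$ is at most $\int_0^1V_v\,dv$, where
$$V_v=\sup_I\Big|\sum_i\big(\xi_i^v1\{d_i\in I\}-E\,\xi^v1\{d\in I\}\big)\Big|.$$
This supremum can be restricted to countably many half-lines.

Let $e_i$ be independent random signs. By symmetrization (van der Vaart and Wellner (1996, Lemma 2.3.1)),
$$Ee^{\eta V_v}\le E\exp\Big(2\eta\sup_I\Big|\sum_ie_i\xi_i^v1\{d_i\in I\}\Big|\Big).$$
Given the data, these are partial sums in increasing or decreasing order of the $d_i$. Lévy's inequality states that, for independent symmetric summands, the tail probability of the largest absolute partial sum is at most twice that of the absolute total. For each of the two orders, the expectation over the signs is therefore at most
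$$2E_e\exp\Big(2\eta\Big|\sum_ie_i\xi_i^v\Big|\Big)\le4\prod_i\cosh(2\eta d_i).$$
Hence $Ee^{\eta V_v}\le8\{E\cosh(2\eta d)\}^{n_2}$, and Jensen's inequality gives the same bound for $\int_0^1V_v\,dv$. For each of $g=\hat f_j$ and $g=\hat f_k$, the loss difference is bounded by $d$, and symmetrization gives the bound with 2 in place of 8. Adding the three bounds proves the lemma. ∎

**Lemma 3.** *Assume Condition 2, $K_s\ge2$, and $\tau<\infty$. Run the algorithm with $\Theta_0=\Theta$ or $\Theta_0=\{1/2\}$ in Step 3. If some $\theta_0\in\Theta_0$ satisfies (6.1) with $\kappa\ge A$, then, with probability at least $1-e^{-t}$,*
$$R(\tilde f)-\min_{j\in\Gamma_s}R(\hat f_j)\le C\{\kappa(s^2+L_t)+\tau\}.$$

*Proof.* Let $o$ minimize $R(\hat f_j)$ over $\Gamma_s$. Put $\hat\Delta_k=\hat R(\hat f_k)-\hat R(\hat f_{\hat j})\ge0$ and
$$\hat G_k=\max_{\theta\in\Theta_0}\Big\{\tfrac12\hat R(\hat f_{\hat j})+\tfrac12\hat R(\hat f_k)-\hat R\big(T_\theta(\hat f_{\hat j},\hat f_k)\big)\Big\}.$$
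Step 3 minimizes $\hat\Delta_k-\hat G_k$, and $\hat R(\tilde f)-\hat R(\hat f_{\hat j})=\hat\Delta_{\hat k}/2-\hat G_{\hat k}$.

Comparison with $k=\hat j$ gives $\hat\Delta_{\hat k}\le\hat G_{\hat k}$, so $\hat R(\tilde f)-\hat R(\hat f_o)\le-\hat G_{\hat k}/2$. Comparison with $k=o$ gives $\hat R(\tilde f)-\hat R(\hat f_{\hat j})\le\hat\Delta_o-\hat G_o$, so $\hat R(\tilde f)-\hat R(\hat f_o)\le-\hat G_o$. Averaging with weights $2/3$ and $1/3$,
$$\hat R(\tilde f)-\hat R(\hat f_o)\le-(\hat G_{\hat k}+\hat G_o)/3.$$

Let $G_{jk}(\mathbf x)=G_{F_{\mathbf x}}(a,b;\theta_0)$, where $a\le b$ are the values of $\hat f_j-f$ and $\hat f_k-f$ at $\mathbf x$. Then $\hat G_k\ge E_{\mathbf x}G_{\hat jk}(\mathbf x)-2S_{\hat jk}$. Passing through $\hat f_{\hat j}$, we also have
$$(R-\hat R)(\tilde f)-(R-\hat R)(\hat f_o)\le2S_{\hat j\hat k}+2S_{\hat jo}.$$
Together these give
$$R(\tilde f)-R(\hat f_o)\le\frac23\max_{j,k}\{8S_{jk}-EG_{jk}(\mathbf x)\}.\tag{6.6}$$

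Apply Lemma 2, Markov's inequality, and a union bound over at most $K_s^2/2$ pairs. Since $\log(6K_s^2)\le5\log K_s$, with probability at least $1-e^{-t}$ all pairs satisfy
$$8S_{jk}-EG_{jk}(\mathbf x)\le EJ_{jk}(\mathbf x)+\frac{40(\log K_s+t)}{\eta n_2},\qquad J_{jk}=\frac8\eta\{\cosh(2\eta d_{jk})-1\}-G_{jk}.\tag{6.7}$$

Take $\eta=1/(6144\kappa)$, and write $d=d_{jk}$ and $U=\max(|\hat f_j-f|,|\hat f_k-f|)$. Where $U\le A$ we have $2\eta d\le1$, so the first term of $J_{jk}$ is at most $24\eta d^2=d^2/(256\kappa)$. By (2.1), (6.1), and Condition 2,
$$G_{jk}\ge\frac{d^2}{128\kappa}-\frac{\kappa s^2}8-dw\ge\frac{d^2}{256\kappa}-\frac{\kappa s^2}8-64\kappa w^2.$$
Thus $J_{jk}\le\kappa s^2/8+64\kappa w^2$ there.

Where $U>A$, we use that the first term of $J_{jk}$ increases with $\eta$. Its value at $\eta=1/(4A)$ is at most $32Ae^{U/A}$. Also, $-G_{jk}\le d/2\le Ae^{U/A}$. Altogether,
$$EJ_{jk}(\mathbf x)\le\kappa s^2/8+64\kappa\omega^2+66\tau.$$
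Substitution into (6.7) and (6.6) proves the lemma. ∎

We now prove the theorem. If $K_s=1$, then $\tilde f$ is the only screened candidate and has no excess risk, so let $K_s\ge2$. Take $s=\sqrt{L_t}$ and $\kappa=\max\{\psi(L_t)/L_t,A\}$. By (4.2), $m(d)\ge d/\kappa-s$, and Lemmas 1 and 3 give Part 3.

Under Condition 1, $\tau=0$. If $L_t\le1$, then $AL_t\le\psi(L_t)$. If $L_t>1$, the excess risk is at most $2A\le2\psi(L_t)$. This gives Part 1.

Since $\psi(L_t)\le(1+t/\log2)\psi(L_0)$, integrating Part 1 over $t$ bounds the conditional expected excess risk by $C\psi(L_0)$. Finally,
$$\min_{j\in\Gamma_s}R(\hat f_j)\le R(\hat f_{j_*})+A_01\{j_*\notin\Gamma_s\}.$$
Taking expectations over $Z^{(1)}$ gives Part 2. ∎

### 6.2. Proof of Theorem 2

Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The total variation distance is at most $h$, and $h^2$ is subadditive over products and does not increase under a Markov kernel. Put $B=\lfloor\log_2K\rfloor$, so that $n/B\le2/L$. A list of $2^B$ candidates is extended to length $K$ by repetition.

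**Lemma 4.** *Let $0<d\le2A$ and let $F_0$ have median zero. Let $Q_+$ and $Q_-$ be finite mixtures of laws of variables $v+\varepsilon$, where $v\in[d-A,A]$ and the law of $\varepsilon$ may vary with the component. Put*
$$\Lambda_+(z)=\int(|y-z|-|y-d|)\,dQ_+(y),\qquad\Lambda_-(z)=\int(|y-z|-|y|)\,dQ_-(y).$$
*Suppose that $\Lambda_++\Lambda_-\ge\Delta>0$ and $\Lambda_\pm\ge-M\Delta$ everywhere, with $M\ge0$. Let $0<q\le1$ satisfy*
$$q\,h^2(Q_+,Q_-)\le\frac{L}{8(1+2M)^2}.$$
*Then there are $K$ candidates for which every rule has worst-case expected excess risk at least $q\Delta/4$. It suffices to use models that satisfy Condition 1 and whose conditional error law is one of the component error laws on a set of probability $q$, and $F_0$ elsewhere.*

*Proof.* Let $\mathbf x$ be uniform on $[0,1]$, and divide $[0,q)$ into $B$ equal blocks. For $\sigma\in\{+,-\}^B$, let $f_\sigma$ equal $d$ on the blocks $l$ with $\sigma_l=+$, and 0 everywhere else. Outside the blocks, take $f=0$ and error law $F_0$.

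Draw $\sigma$ uniformly and divide each block into $N$ equal cells. Independently for each cell of block $l$, draw a component of $Q_{\sigma_l}$ according to its mixing weight. On that cell, let $f$ equal the component's $v$ and use its error law. Every resulting model satisfies Condition 1.

Let $W$ be the conditional expectation of $|Y-\hat f(\mathbf x)|-|Y-f_\sigma(\mathbf x)|$ given the model, the sample, and the new point $\mathbf x$. The worst-case expected excess risk is at least $EW$. Outside the blocks, $W\ge0$. Everywhere, $W$ is at least minus the distance from $f_\sigma(\mathbf x)$ to a conditional median of $Y$, so it is bounded below uniformly in $N$. The probability that two of $\mathbf x,\mathbf x_1,\dots,\mathbf x_n$ share a cell tends to zero as $N\to\infty$.

Condition on design points with no shared cell, and let $\mathbf x$ lie in block $l$. Given $\sigma$, the responses are independent, with law $Q_{\sigma_k}$ in block $k$. Averaging $W$ over the component of the cell of $\mathbf x$ gives $\Lambda_{\sigma_l}(\hat f(\mathbf x))$. Fix the other coordinates of $\sigma$, and let $P_\pm$ be the laws of the responses when $\sigma_l=\pm$. Their total variation distance $\rho$ is at most $\sqrt{n_l}\,h(Q_+,Q_-)$, where $n_l$ counts the sample points in block $l$. Splitting $P_\pm$ into their common part and two remainders of mass $\rho$,
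$$\frac12\int\Lambda_+(\hat f(\mathbf x))\,dP_++\frac12\int\Lambda_-(\hat f(\mathbf x))\,dP_-\ge\frac\Delta2\{1-(1+2M)\rho\}.$$
Since $En_l=nq/B\le2q/L$, the assumption on $q$ gives $(1+2M)h(Q_+,Q_-)E\sqrt{n_l}\le1/2$. Therefore $\liminf_{N\to\infty}EW\ge q\Delta/4$. ∎

The upper bound of Theorem 2 follows from Theorem 1 with $n_2=n$, since $\psi(2L)\le2\psi(L)$. For the lower bound, take $F_0\in\mathcal M$ with median zero, fix $d$, and put $s=m(d)+\sqrt L$. It suffices to show that $\mathcal R\ge dL/(2304s)$.

Suppose first that $s>1/24$. Let $Q_+=\delta_d$ and $Q_-=\delta_0$ be point masses, and take $v=d/2$. Lemma 4 applies with $\Delta=d$, $M=0$, and $q=L/16$. Condition 2 holds with $w$ the indicator of the blocks. Hence $\mathcal R\ge dL/64\ge dL/(1536s)$.

Now let $s\le1/24$. By (4.1), there is a mixture $P$ whose distribution function satisfies $\Phi(0)\ge1/2-s$ and $\Phi(d)\le1/2+s$. Let $P^+$ and $P^-$ have distribution functions $\max(2\Phi-1,0)$ and $\min(2\Phi,1)$, so that $P=(P^++P^-)/2$. With $\gamma=12s\le1/2$, put
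$$Q_\pm=(1-\gamma)P+\frac\gamma3(P^\pm+\delta_0+\delta_d).$$
This contaminates every component of $P$ with probability $\gamma$. Each component error distribution is therefore uniformly within $\gamma$ of a member of $\mathcal M$.

The distribution function of $Q_+$ is at most $1/2+s-\gamma/6=1/2-s$ on $(-\infty,d)$, and at least $1/2-s+\gamma/6=1/2+s$ on $[d,\infty)$. The same holds for $Q_-$ with 0 in place of $d$. Thus $\Lambda_+(z)\ge2s|z-d|$ and $\Lambda_-(z)\ge2s|z|$, and we may take $\Delta=2sd$ and $M=0$.

Since $Q_++Q_-\ge P$ and $|Q_+-Q_-|\le(2\gamma/3)P$ as measures,
$$h^2(Q_+,Q_-)\le\int\frac{(dQ_+-dQ_-)^2}{dQ_++dQ_-}\le\gamma^2.$$
Take $q=L/(8\gamma^2)$, which is at most 1 because $s\ge\sqrt L$. Condition 2 holds because $q\gamma^2\le L$. Lemma 4 gives $\mathcal R\ge qsd/2=dL/(2304s)$. ∎

### 6.3. Proof of Theorem 3

For $0<d\le A$, Condition 3 gives three facts.

(a) $|H(u)|\ge p\min(|u|,r)$ for all $u$.

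(b) An interval of length $d$ that meets $[-r/2,r/2]$ has probability at least $p\min(d,r/2)\ge\beta d/(2A)$.

(c) $m_\pm(d)\le\min(d/A,1/2)$. Indeed, each side has mass at most $1/2$ and contains $\lfloor A/d\rfloor\ge A/(2d)$ disjoint intervals of length $d$.

**Upper bound in Part 1.** Let $\mu=m_+(d)$, $x=H(u)$, and $y=H(u+d)$, where $-A\le u\le A-d$. We claim that $y-x-\mu x\ge\beta\mu/2$.

- For $u\ge0$, use $y-x\ge\mu$ and $x\le1/2$.
- For $-r/2\le u<0$, use $x\le0$, (b), and (c).
- For $u<-r/2$, use $y\ge x$ and $x\le-\beta/2$.

The inequality is preserved under mixing, so $(2+\mu)m(d)\ge\beta\mu/2$. By reflection the same holds for $m_-$, whence $m(d)\ge\beta m_{\rm hv}(d)/5$. Since $m$ is nondecreasing, restricting (4.2) to $d\le A$ loses at most a factor of 2. Hence $\psi\le10\psi_{\rm hv}/\beta$, and Theorem 1 applies with $\omega=0$.

**Upper bound in Part 2.** Put $s=\sqrt L$ and $\kappa=\psi_{\rm lt}(L)/(\beta L)\ge A$. Let $[a,b]\subset[-A,A]$ have length $d>0$. Its middle half either lies on one side of zero or contains zero. By (b) and (c), it has probability at least $\beta m_{\rm lt}(d/2)/2$ in both cases. The definition of $\kappa$ gives $m_{\rm lt}(d/2)\ge d/(2\beta\kappa)-s$. Hence
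$$G_F(a,b;1/2)\ge\frac{\beta d}8m_{\rm lt}(d/2)\ge\frac{d^2}{16\kappa}-\frac{ds}{16}\ge\frac{d^2}{128\kappa}-\frac{\kappa s^2}8.$$
Apply Lemma 3 with $\Theta_0=\{1/2\}$ and integrate over $t$.

**A preliminary lower bound.** In Lemma 4 take $F_0=F$ and $d=A$, and let $Q_-$ and $Q_+$ be the laws of $\varepsilon$ and $A+\varepsilon$. Then $\Lambda_\pm\ge0$. Every $z$ is at distance at least $A/2$ from 0 or from $A$, and (a) gives $|H(u)|\ge\beta/4$ for $|u|\ge A/4$. We may thus take $\Delta=\beta A/8$, $M=0$, and $q=L/16$, which yields
$$\mathcal R_{\rm cw}\ge\mathcal R\ge\beta AL/512.\tag{6.8}$$

Now fix $d\le A$. Let $s=m_{\rm hv}(d)+\sqrt L$ in Part 1 and $s=m_{\rm lt}(d)+\sqrt L$ in Part 2. We need a lower bound $c_\beta dL/s$. This follows from (6.8) unless
$$s\le\beta^3d/(8A),$$
which we assume from now on. By (b), an interval of length $d$ and probability at most $s$ then avoids $[-r/2,r/2]$, so $|H|\ge\beta/2$ on it. Put $\gamma=2s/\beta\le\beta^2/4$.

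**Lower bound in Part 1.** Among the $u$ with $F(u+d)-F(u)\le s$, let $u_1$ be the smallest in $[0,A-d]$ and $u_2$ the largest in $[-A,-d]$. Put $H_i(y)=H(u_i+y)$. Then $0\le H_1-H_2\le1$ everywhere, while $H_1\ge\beta/2$ and $H_2\le-\beta/2$ on $[0,d]$.

Choose $\pi$ so that $H_0=\pi H_1+(1-\pi)H_2$ vanishes at 0. Then $\beta/2\le\pi\le1-\beta/2$, and $0\le H_0\le s$ on $[0,d]$. Let $Q_\pm$ have distribution function $1/2+H_\pm$, where
$$H_\pm=H_0\mp\gamma(H_1-H_2).$$
These are mixtures of the laws of $\varepsilon-u_1$ and $\varepsilon-u_2$, with first weights $\pi\mp\gamma$. Comparing the mixing weights,
$$h^2(Q_+,Q_-)\le\frac{2\gamma^2}\pi+\frac{2\gamma^2}{1-\pi}\le\frac{32s^2}{\beta^3}.$$

We have $\Lambda_+(z)=2\int_d^zH_+$ and $\Lambda_-(z)=2\int_0^zH_-$. Also, $H_+\le-s$ on $(-\infty,d]$ and $H_-\ge0$ on $[0,\infty)$. The sum $\Lambda_++\Lambda_-$ has derivative $4H_0$, so its minimum is $\Lambda_+(0)\ge2sd$. Take $\Delta=2sd$.

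It remains to bound $\Lambda_+$ below for $z>d$ and $\Lambda_-$ below for $z<0$. Let $k=\lceil4/\beta^2\rceil$. If $u_2+(k+1)d\le0$, the choice of $u_2$ implies that each of the next $k$ intervals of length $d$ has probability above $s$. Otherwise $H_2((k+1)d)\ge0$. In either case,
$$H_0((k+1)d)\ge(1-\pi)\{H_2((k+1)d)-H_2(d)\}\ge\frac\beta2\min\Big(ks,\frac\beta2\Big)\ge\gamma.$$
Hence $H_+\ge-\gamma$ on $[d,(k+1)d]$ and $H_+\ge0$ beyond it, so $\Lambda_+\ge-2\gamma kd$. In the same way, the choice of $u_1$ gives $H_0(-kd)\le-\gamma$ and $\Lambda_-\ge-2\gamma kd$.

Lemma 4 now applies with $F_0=F$, $M=2k/\beta$, and $q=\beta^3L/\{256(1+2M)^2s^2\}\le1$. All conditional error laws equal $F$, and $\mathcal R\ge qsd/2\ge c_\beta dL/s$.

**Lower bound in Part 2.** By reflection, assume $m_-(d)\le m_+(d)$. Choose $u\in[-A,-d]$ with $F(u+d)-F(u)\le s$, and put $\zeta=-H(u+d)\ge\beta/2$. Take $f\equiv-u$. On $[0,d]$, the function $\phi(z)=E(|Y-z|-|Y|)$ has derivative between $-2\zeta-2s$ and $-2\zeta$.

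Let $q=L/(16\gamma^2)\le1$, and choose distinct points $x_{l,\pm}$, $1\le l\le B$. For $\sigma\in\{+,-\}^B$, let $f_\sigma$ equal $d$ at the points $x_{l,\sigma_l}$ and 0 elsewhere. Condition 1 holds. In model $\sigma$, the design gives mass $q(1+\gamma)/(2B)$ to $x_{l,\sigma_l}$, mass $q(1-\gamma)/(2B)$ to $x_{l,-\sigma_l}$, and mass $1-q$ to one further point.

A convex combination $\hat f$ with constant weights takes values in $[0,d]$, vanishes at the further point, and satisfies $\hat f(x_{l,+})+\hat f(x_{l,-})=d$. With $z_l=\hat f(x_{l,-\sigma_l})$,
$$\begin{aligned}R(\hat f)-R(f_\sigma)&=\frac q{2B}\sum_l\big[(1+\gamma)\{\phi(d-z_l)-\phi(d)\}+(1-\gamma)\{\phi(z_l)-\phi(0)\}\big]\\&\ge\frac q{2B}\sum_lz_l(4\gamma\zeta-2s)\ \ge\ \frac{qs}B\sum_lz_l.\end{aligned}$$
Changing $\sigma_l$ changes the law of the sample by at most $\sqrt{2nq\gamma^2/B}\le1/2$ in total variation. For any sample, the two corresponding values of $z_l$ are nonnegative and sum to $d$. The average of $Ez_l$ over $\sigma$ is therefore at least $d/4$, and
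$$\mathcal R_{\rm cw}\ge\frac{qsd}4=\frac{\beta^2dL}{256s}.$$
Taking the supremum over $d$ finishes both parts. ∎
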